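\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}
\title{Short proofs of restricted invertibility and the quantitative Gauss--Lucas theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give elementary, self-contained proofs of two theorems of Ravichandran, with the same constants. Restricted invertibility up to the modified stable rank follows from a first order optimality condition and two uses of the Cauchy--Schwarz inequality. The quantitative Gauss--Lucas theorem follows from writing each root of $p^{(k)}$ as an explicit convex combination of the roots of $p$. This gives more than an area bound: if $p$ has degree $n$ and $k=cn\geq n/2$, the roots of $p^{(k)}$ lie in a homothetic copy, of ratio $2\sqrt{c-c^2}$, of the convex hull of the roots of $p$. Neither proof uses interlacing, real rootedness or majorization.
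\end{abstract}

\section{Introduction}

The restricted invertibility principle of Bourgain and Tzafriri \cite{BT} says that a matrix of large stable rank $\|T\|_2^2/\|T\|^2$ has a large, well invertible set of columns. Here $\|T\|$ is the operator norm and $\|T\|_p$ the Schatten $p$-norm. Spielman and Srivastava \cite{SS} proved it constructively by the barrier method of \cite{BSS}. Using interlacing polynomials, Marcus, Spielman and Srivastava \cite{MSS} replaced the stable rank by the larger \emph{modified stable rank} $\|T\|_2^4/\|T\|_4^4$. Related estimates are due to Naor and Youssef \cite{NY} and to Xie \cite{Xie}.

Ravichandran \cite{Rav} applied these methods to principal submatrices and obtained two main results. We prove both. Throughout, $\Tr$ is the trace, $\tr$ is the normalized trace, and $A_S$ is the principal submatrix of $A$ whose rows and columns lie in $S$. Numbered references to \cite{Rav} are to the 2016 arXiv version.

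\begin{theorem}[Ravichandran]\label{RI}
Let $A\in M_n(\mathbb C)$ be nonzero and positive semidefinite, let $0<\delta\leq1$, and put $c=\delta\,\tr(A)^2/\tr(A^2)$. There is a set $S\subset[n]$ of size $\lceil cn\rceil$ with
\[\lambda_{\min}(A_S)\geq\tr(A)\left(\sqrt{1-c}-\sqrt{\delta-c}\right)^2.\]
\end{theorem}

This is \cite[Theorem 1.9]{Rav}. Applied to $I-A$, for a positive contraction $A$, it gives the norm bound \cite[Theorem 1.8]{Rav}. Applied to $T^*T$, it gives the column selection theorem \cite[Theorem 1.10]{Rav}.

The most direct argument in \cite{Rav} deletes one coordinate at a time. It needs a comparison of submatrices with the derivative of the characteristic polynomial, an inequality for moving a barrier, the solution of an extremal problem with two moment constraints, and a final optimization. Our observation is that the potential should be optimized afresh before each deletion. The equation that holds at the optimum both supplies the coordinate to delete and yields the constant.

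The second result concerns complex polynomials. Let $\K(p)$ be the convex hull of the roots of $p$, and let $|\K(p)|$ be its area.

\begin{theorem}[{\cite[Theorem 1.13]{Rav}}]\label{area}
If $p$ has degree $n$ and $\frac12\leq c\leq1$, then
\[|\K(p^{(\lceil cn\rceil)})|\leq4(c-c^2)\,|\K(p)|.\]
\end{theorem}

The argument in \cite{Rav} treats real rooted polynomials by the barrier method. It then uses majorization theorems of Pereira \cite{Per}, Malamud \cite{Mal} and Borcea and Br\"and\'en \cite{BB} to bound the width of $\K(p^{(k)})$ in each direction. We work in the plane from the start and obtain a containment.

\begin{theorem}\label{hom}
Let $p$ have degree $n$, let $n/2\leq k<n$, and put $r=2\sqrt{k(n-k)}/n$. There is a point $o\in\K(p)$ such that
\[\K(p^{(k)})\subset o+r\,(\K(p)-o).\]
\end{theorem}

Theorem \ref{area} follows at once. For $k=\lceil cn\rceil<n$ we have $r^2\leq4(c-c^2)$, and for $k=n$ there are no roots. The width bounds of \cite{Rav} follow as well.

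\begin{remark}
The last step in \cite{Rav} infers the area bound from the width bounds and the equality of centroids. This inference is not valid for general convex sets. If $\Delta$ is an equilateral triangle centred at $0$, the hexagon $\frac r2(\Delta-\Delta)$ has the same centre and $r$ times the width of $\Delta$ in every direction, and it lies in $\Delta$ when $r\leq\frac23$. Yet its area is $\frac32r^2|\Delta|$. Theorem \ref{hom} closes this gap.
\end{remark}

The proof of Theorem \ref{hom} follows the textbook proof of the Gauss--Lucas theorem, in that we write each root of $p^{(k)}$ as a convex combination of the roots of $p$. We then show that all these combinations share a common part of mass $1-r$. Section 2 proves Theorem \ref{RI}. Sections 3 and 4, which are independent of it, prove Theorem \ref{hom}.

\section{The method of deleting coordinates}

For a hermitian matrix $H\in M_n(\mathbb C)$, define
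\[D(H)=\sup\left\{n-\Tr(I+sH)^{-1}\;:\;s\geq0,\ I+sH\text{ positive definite}\right\}.\]
Clearly $0\leq D(H)\leq n$. Suppose that $D(H)>0$ and that $H$ has a negative eigenvalue. Then $s$ ranges over a bounded interval, and the function being maximized vanishes at the left end and tends to $-\infty$ at the right end. It therefore has an interior maximum. Put $R=(I+sH)^{-1}$ at that point. The vanishing of the derivative, together with $R=R^2+sHR^2$, gives
\begin{equation}\label{crit}
\Tr(HR^2)=0,\qquad \Tr(R^2)=\Tr(R)=n-D(H).
\end{equation}

\begin{lemma}\label{del}
If $D(H)>0$, then $H$ has a positive semidefinite principal submatrix of size at least $D(H)$.
\end{lemma}
\begin{proof}
We use induction on $n$. If $H$ is positive semidefinite, as it must be when $n=1$, take $H$ itself. Otherwise (\ref{crit}) gives an index $i$ with $(R^2)_{ii}\geq R_{ii}$. Let $H'$ be $H$ without its $i$th row and column. By the block inversion formula,
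\[\Tr(I+sH')^{-1}=\Tr(R)-\frac{(R^2)_{ii}}{R_{ii}}\leq\Tr(R)-1.\]
Hence $D(H')\geq D(H)$, and the induction hypothesis applies to $H'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RI}]
Put $\alpha=\tr(A)$ and $\beta=\sqrt{\tr(A^2)-\alpha^2}$, and let $\lambda$ be the claimed lower bound. Since $\delta-c=c\beta^2/\alpha^2$ and $\delta\leq1$, we have
\[\sqrt{\alpha\lambda}=\alpha\sqrt{1-c}-\beta\sqrt c,\]
and in particular $\lambda<\alpha$. Let $H=A-\lambda I$. We may assume that $H$ has a negative eigenvalue, since otherwise every $S$ works. Also $D(H)>0$, because the function defining it has derivative $\Tr(H)>0$ at $s=0$. By Lemma \ref{del}, it suffices to show that $\gamma=D(H)/n$ is at least $c$.

By (\ref{crit}), $\tr(R)=\tr(R^2)=1-\gamma>0$ and $\tr(AR^2)=\lambda(1-\gamma)$. Thus, with respect to $\tr$, the matrix $R$ has variance $\gamma(1-\gamma)$, while $A$ has variance $\beta^2$. Two applications of Cauchy--Schwarz give
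\[\alpha(1-\gamma)-\beta\sqrt{\gamma(1-\gamma)}\leq\tr(AR)\leq\sqrt{\tr(A)\tr(AR^2)}=\sqrt{\alpha\lambda(1-\gamma)}.\]
Dividing by $\sqrt{1-\gamma}$, we get
\[\alpha\sqrt{1-\gamma}-\beta\sqrt\gamma\leq\alpha\sqrt{1-c}-\beta\sqrt c.\]
The left side is strictly decreasing in $\gamma$, so $\gamma\geq c$.
\end{proof}

\begin{remark}
The proof is constructive. While $A_S-\lambda I$ has a negative eigenvalue, maximize the concave function of $s$ above and remove from $S$ an index with $(R^2)_{ii}\geq R_{ii}$.
\end{remark}

\section{Barycentric relations for polynomial roots}

Let $p(z)=\prod_{i=1}^n(z-z_i)$ have distinct roots, and fix $1\leq k<n$ and $\zeta\in\mathbb C$. Put $a_i=z_i-\zeta$ and $a_I=\prod_{i\in I}a_i$. We write $S-j$ and $S+j$ for the removal and addition of an element.

For $\ell$-element subsets $I,J$ of $[n]$ we have
\[\frac1{1+|I\setminus J|}=\int_0^1t^{|I\triangle J|}\,2t\,dt.\]
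For $0\leq t<1$, the matrix $(t^{|I\triangle J|})$ is positive definite, being a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$. So for each $\ell$ there are linearly independent vectors $v_I$ with $\langle v_I,v_J\rangle=1/(1+|I\setminus J|)$. For $S\subset[n]$, define
\[e_\ell(S)=\sum_{I\subset S,\,|I|=\ell}a_I,\qquad N_\ell(S)=\Big\|\sum_{I\subset S,\,|I|=\ell}a_Iv_I\Big\|^2.\]
Note that $p^{(k)}(\zeta)=\pm k!\,e_{n-k}([n])$ and $N_0(S)=1$. At most one $a_i$ vanishes, so $N_\ell(S)>0$ whenever $|S|>\ell$. For $|S|=k+\ell$ with $\ell\geq1$, and $j\in S$, we may therefore define positive numbers $w_j(S)$ and $\sigma(S)$ by
\[w_j(S)=\frac{N_{\ell-1}(S-j)}{(k+2)N_{\ell-1}(S)},\qquad\sigma(S)^2=\frac{(\ell+1)N_\ell(S)}{(k+2)N_{\ell-1}(S)}.\]

\begin{lemma}\label{mom}
If $p^{(k)}(\zeta)=0$, then $\sum_jw_j([n])(z_j-\zeta)=0$. Moreover, for any $\zeta$, any $S$ with $|S|>k$ and any polynomial $f$ of degree at most one,
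\begin{equation}\label{upper}
\sum_{j\in S}w_j(S)|f(z_j)|^2\leq|f(\zeta)|^2+\sigma(S)^2|f'|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $|S|=k+\ell$ and $W_j=N_{\ell-1}(S-j)$, and omit the argument $S$. We claim that
\begin{align*}
\sum W_j&=(k+2)N_{\ell-1}-|e_{\ell-1}|^2,\\
\sum W_ja_j&=e_\ell\,\overline{e_{\ell-1}},\\
\sum W_j|a_j|^2&=(\ell+1)N_\ell-|e_\ell|^2.
\end{align*}
Compare the coefficients of $a_I\overline{a_J}$, writing $d=|I\setminus J|$. The indices $j$ contributing to the three sums are those in $S\setminus(I\cup J)$, in $I\setminus J$ and in $I\cap J$, respectively. The coefficients on the left are thus
\[\frac{k+1-d}{d+1}=\frac{k+2}{d+1}-1,\qquad\frac dd=1,\qquad\frac{\ell-d}{d+1}=\frac{\ell+1}{d+1}-1,\]
as claimed. The middle identity, with $S=[n]$, is the first assertion. Since $f(z_j)=f(\zeta)+f'a_j$, the three together give
\[\sum W_j|f(z_j)|^2=(k+2)N_{\ell-1}|f(\zeta)|^2+(\ell+1)N_\ell|f'|^2-|f(\zeta)e_{\ell-1}-f'e_\ell|^2,\]
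which implies (\ref{upper}).
\end{proof}

The next lemma bounds a weight for $S$ in terms of the smaller set $S-j$.

\begin{lemma}\label{angle}
Let $|S|=k+\ell$ with $\ell\geq2$, let $j\in S$, and put $y=|a_j|/\sigma(S-j)$. Then
\[\frac1{w_j(S)}\leq k+2+2\sqrt{(\ell-1)(k+1)}\;y+\ell y^2.\]
\end{lemma}
\begin{proof}
Let $I$ and $J$ range over the $(\ell-1)$-element subsets of $S$ with $j\notin I$ and $j\in J$. Put $\xi=\sum a_Iv_I$ and $\eta=\sum a_Jv_J$. Then $\|\xi\|^2=N_{\ell-1}(S-j)$ and $\|\eta\|^2=|a_j|^2N_{\ell-2}(S-j)$, so
\begin{equation}\label{split}
\frac1{w_j(S)}=(k+2)\frac{\|\xi+\eta\|^2}{\|\xi\|^2},\qquad\frac{\|\eta\|^2}{\|\xi\|^2}=\frac{\ell y^2}{k+2}.
\end{equation}
The orthogonal projections $P$ onto the span of the $v_I$ and $Q$ onto the span of the $v_J$ satisfy
\[Pv_J=\frac1{k+2}\sum_{i\in S\setminus J}v_{J-j+i},\qquad Qv_I=\frac1\ell\sum_{i\in I}v_{I-i+j}.\]
To check this, pair the first sum with any $v_I$, or the second with any $v_J$. The sum has $M=k+1$ or $M=\ell-1$ terms, respectively. The $d=|I\setminus J|\geq1$ terms with $i\in I\setminus J$ contribute $1/d$ each, and the others $1/(d+1)$ each. The total is $(M+1)/(d+1)=(M+1)\langle v_I,v_J\rangle$, as required.

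In the basis $(v_J)$, the self-adjoint operator $QP$ on the range of $Q$ thus has nonnegative entries and all column sums equal to
\[\theta=\frac{(\ell-1)(k+1)}{\ell(k+2)}.\]
Its eigenvalues are therefore at most $\theta$. Hence $|\langle\xi,\eta\rangle|\leq\|\xi\|\|P\eta\|\leq\sqrt\theta\,\|\xi\|\|\eta\|$. Now expand $\|\xi+\eta\|^2$ in (\ref{split}).
\end{proof}

\section{A quantitative Gauss--Lucas theorem}

We now prove Theorem \ref{hom}. Put $m=n-k$. If $m=k$, then $r=1$ and the statement is the classical Gauss--Lucas theorem. If $m=1$, take $o$ to be the only root of $p^{(k)}$. So let $2\leq m<k$. We may assume that $p$ is monic with distinct roots: the general case follows by perturbing the roots and passing to a convergent subsequence of the points $o$. Define
\[B=\frac{n\sqrt m}{\sqrt k+\sqrt m},\qquad C=n-B,\qquad q=B-m=k-C,\qquad L=\frac{C^2}{q(C-B)}.\]
Then $m<B<C<k$, so $q$ and $L$ are positive, and $m/B+k/C=1+r$.

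To choose $o$, minimize
\[F(o,t)=\sum_j\log(t+|z_j-o|^2)-C\log t,\qquad o\in\mathbb C,\ t>0.\]
A minimum exists. Indeed $F\to\infty$ as $t+|o|^2\to\infty$, because $C<n$. Also $F\geq(1-C)\log t-O(1)\to\infty$ as $t\to0$, because $o$ can be close to at most one root. Translate and dilate the plane so that the minimum is at $o=0$, $t=1$. The vanishing of the gradient says that
\begin{equation}\label{centre}
\sum_j\frac{z_j}{1+|z_j|^2}=0,\qquad\sum_j\frac1{1+|z_j|^2}=C.
\end{equation}
In particular $0\in\K(p)$. Since $B+C=n$, every polynomial $f$ of degree at most one satisfies
\begin{equation}\label{iso}
\sum_j\frac{|f(z_j)|^2}{1+|z_j|^2}=C|f(0)|^2+B|f'|^2.
\end{equation}
In these coordinates the weights have a lower bound that does not depend on $\zeta$.

\begin{proposition}\label{lower}
For every $\zeta\in\mathbb C$, every $S\subset[n]$ of size $k+\ell$ with $\ell\geq1$, and every $j\in S$,
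\[\frac1{w_j(S)}\leq L(\ell+q)(1+|z_j|^2).\]
\end{proposition}
\begin{proof}
We use induction on $\ell$. For $\ell=1$ the left side is $k+2$, and $k+2\leq C+B\leq C^2/(C-B)=Lq$.

Let $\ell\geq2$ and $\sigma=\sigma(S-j)$. The set $S-j$ omits $m-\ell+1\geq1$ indices, and each term of (\ref{iso}) is at most $|f(0)|^2+|f'|^2$. Put
\[b=B-(m-\ell+1)=\ell-1+q,\qquad g=C-(m-\ell+1),\]
so that $0<b<g\leq C-1$. By (\ref{iso}), the induction hypothesis and (\ref{upper}),
\[g|f(0)|^2+b|f'|^2\leq\sum_{i\in S-j}\frac{|f(z_i)|^2}{1+|z_i|^2}\leq Lb\left(|f(\zeta)|^2+\sigma^2|f'|^2\right).\]
Take $f(z)=1+\overline{a_j}(z-\zeta)/\sigma^2$ and $y=|a_j|/\sigma$. The last bracket equals $1+y^2$, and so does $f(z_j)=f(0)+f'z_j$. Cauchy--Schwarz therefore gives
\[(1+y^2)^2\leq Lb(1+y^2)\left(\frac1g+\frac{|z_j|^2}b\right).\]
Since $g-b=C-B$ and $g\leq C-1$, it follows that
\begin{equation}\label{ybound}
1+y^2\leq L(1+|z_j|^2)-\frac{C^2}{qg}\leq L(1+|z_j|^2)-\frac{C+1}q.
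\end{equation}
On the other hand, Lemma \ref{angle} and the AM--GM inequality give
\[\frac1{w_j(S)}\leq k+2+\frac{(\ell-1)(k+1)}q+(\ell+q)y^2=b\,\frac{C+1}q+(b+1)(1+y^2).\]
By (\ref{ybound}), this is at most $(b+1)L(1+|z_j|^2)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hom}]
Put $\rho_j=1/\big(LB(1+|z_j|^2)\big)$. By (\ref{centre}),
\[\sum\rho_jz_j=0,\qquad\sum\rho_j=\frac C{LB}=\frac qB-\frac qC=2-\frac mB-\frac kC=1-r.\]
Let $\zeta$ be a root of $p^{(k)}$. By Lemma \ref{mom}, the weights $w_j([n])$ have barycentre $\zeta$, and their sum is at most $1$ (take $f=1$). By Proposition \ref{lower} with $\ell=m$, we have $w_j([n])\geq\rho_j$. Dividing the weights by their sum, we get $\zeta=\sum\mu_jz_j$ with $\sum\mu_j=1$ and $\mu_j\geq\rho_j$. Hence
\[\zeta=\sum(\mu_j-\rho_j)z_j\in r\,\K(p),\]
because the coefficients are nonnegative and sum to $r$.
\end{proof}

\section{Conclusion}

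\subsection{Relation to earlier arguments}

The trace of a resolvent is the potential of \cite{BSS}. The closest predecessor of Lemma \ref{del} is the deletion procedure in \cite[Section 3]{Rav}. Averaging the change in the trace of an inverse is also standard in greedy column removal \cite{AB}, and variationally defined potentials were used for sparsification in \cite{ALO}. The saving here comes from (\ref{crit}), which replaces both the barrier shift and the extremal problem in the appendix of \cite{Rav}.

The middle identity in Lemma \ref{mom} is a sum of squares formula of Christoffel--Darboux type. Knese \cite{Kne} studies such formulas for symmetric multi-affine polynomials on the polydisk, with a similar count of coefficients. For real $a_i$ one has $N_\ell=e_\ell^2-e_{\ell-1}e_{\ell+1}$, by the Catalan number identity in \cite{Bra}; related sums of squares appear in \cite{GW}. The point $o$ is a weighted form of the conformal barycentre of Douady and Earle \cite{DE}, and a location estimator of the kind studied by Kent and Tyler \cite{KT}. Bounding ratios by induction over deleted indices goes back at least to Heilmann and Lieb \cite{HL}. A different contraction of $\K(p)$, containing the nontrivial roots of $p'$, was found by \'Curgus and Mascioni \cite{CM}. None of these results is used in the proofs above.

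\subsection{Tightness of bounds}

For $p=(z^2-1)^{n/2}$ and $k\geq n/2$, the polynomial $p^{(k)}$ is a multiple of the Jacobi polynomial of degree $n-k$ with both parameters equal to $k-n/2$. As $n\to\infty$ with $k/n\to c\in(\frac12,1)$, its extreme roots tend to $\pm2\sqrt{c-c^2}$ \cite{MSV}. So the ratio in Theorem \ref{hom} is asymptotically optimal. This example has zero area, and we make no claim that the constant in Theorem \ref{area} is optimal.

\end{document}
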